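\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}

\title{Recovering a Network-like Environment\\ from its Optimal Deployment Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $D_m$ be the least quadratic cost with which $m$ sensors can monitor a
planar network of segments. We ask whether the sequence $D_m$ determines the
network. We first expand $D_m$ to three terms, for every network, with sensors
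either free in the plane or constrained to the network. The first term gives
the total length, the second is a sum over the vertices, and the third, of
order $m^{-4}$, has an almost periodic coefficient. We then prove that
constrained sensors cannot slide through a junction at no cost, provided that
none of its lines bisects two others. It follows that the third term
determines the length of every segment, when these lengths are rationally
independent. In particular, the constrained costs determine a generic
triangulation up to congruence, among all networks with no more vertices.

Polygons serve as a case study. We solve the constrained problem at every
right or obtuse corner, and use the solution to recover the angles and the
order of the sides.
\end{abstract}

\section{Introduction}

Suppose that a contractor is asked to monitor a system of roads, and quotes,
for each $m$, the best accuracy that $m$ sensors can achieve. No map and no
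sensor position is disclosed. How much of the road system can be read from the
quotes?

The total length certainly can, since it governs the rate at which the
accuracy improves. One might expect little else, because a large number of
sensors can be spread almost evenly over any network. However, each road has
to hold a whole number of them. If the junctions keep the nearby sensors in
place, then each road leaves a rounding error in the cost, with a period that
depends on its length. This paper shows that junctions do keep sensors in
place, and that the rounding errors can be told apart.

\subsection{Optimal Deployment and Quantization}

We use the model of Greco, Gaeta and Piccoli (\cite{GGP}), who adapted the
coverage problem of \cite{CMKB} to network-like environments. The demand is
spread along a planar network, and the distance to a sensor is Euclidean.
Their procedure seeks a local optimum in two steps, with sensors moving first
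in the plane and then on the network. We study the global optima of both
problems, for quadratic performance and uniform density.

These optimal costs are quantization errors, and their leading term is well
known. Curves are treated in \cite{GL} and rectifiable measures in
\cite{Aydin}. The regularity of the cells of optimal quantizers is studied in
\cite{Gruber,Zhu}. The closest earlier work on finer information concerns
special shapes. The errors of the boundary of a regular polygon are computed
in \cite{HMRT} when $m$ is a multiple of the number of sides, and
\cite{BCDR} treats segments and regular polygons with some of the points
prescribed. We know of no second or third term for a general polygon or
network, and of no work on the inverse question.

\subsection{Inverse Problems on Networks}

Our question is modeled on that of Kac (\cite{Kac}), with optimal costs in
place of eigenvalues. For the Laplacian on a metric graph with rationally
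independent lengths, positive answers are given in \cite{GS,KN}. We borrow
that hypothesis, and the idea of reading lengths from oscillations. Their
tool, the trace formula, is not available for a nonconvex minimization. To
pass from a list of lengths to a shape we use a rigidity theorem of Gortler,
Theran and Thurston (\cite{GTT}).

\subsection{Junction Effects and Paper Contributions}

Our first result is that, for every network of total length $L$,
\[
D_m=\frac{L^3}{12(m-\kappa)^2}+\frac{L^4}{4m^4}\,\bigl(\psi_m+o(1)\bigr).
\]
The constant $\kappa$ is a sum of terms attached to the vertices. Each comes
from a variational problem on a star, similar in spirit to the boundary layer
energies of atomic chains (\cite{BC}). The number $\psi_m$ is a squared
distance to a periodic set built from the minimizers of these problems.

The main difficulty is to show that this set is discrete, since a junction
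with many branches or sharp angles cannot be solved explicitly. Some
hypothesis is needed: sensors slide freely through a vertex placed in the
middle of a straight road, and such a vertex cannot be detected. We observe
that, if the ends of the Voronoi intervals are treated as independent
variables, the cost is a cubic polynomial. The local minima of a cubic form a
convex set, a fact for which we refer to Ahmadi and Zhang (\cite{AZ}). Any
sliding is therefore an affine motion, and we exclude affine motions by an
algebraic and geometric argument. For constrained sensors this covers every
other vertex at which no line bisects two others. For free sensors it covers
endpoints and corners.

The inverse results follow. The costs determine rationally independent segment
lengths (Theorem \ref{th:lengths}). The constrained costs also determine
generic triangulations (Theorem \ref{th:shape}), and distinguish convex
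polygons with independent side lengths and no acute angle (Theorem
\ref{th:polygon}). They do not determine every network, and the precision
$o(m^{-4})$ cannot be weakened to $O(m^{-4})$ (Remark \ref{rem:sharp}).

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:junction}
studies a single junction, with sensors in the plane (subsection
\ref{sec:free}) and on the network (subsection \ref{sec:constr}). The
expansion is proved in section \ref{sec:full} and inverted in section
\ref{sec:inverse}. Polygons are treated in section \ref{sec:case}, and open
questions are listed in section \ref{sec:concl}. An a priori estimate is
proved in the appendix.

\section{Preliminaries and Problem Formulation\label{sec:prelim}}

\begin{definition}
A network $\cN=(\mathcal V,\mathcal S)$ is the union of a set $\mathcal S$ of
$n$ closed segments in $\R^2$, any two of which meet at most in a common
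endpoint. The endpoints form the set $\mathcal V$ of vertices. We write
$\ell=(\ell_e)_{e\in\mathcal S}$ for the vector of lengths and $L$ for their
sum. A vertex of degree two is \emph{straight} if its angle is $\pi$, and a
\emph{corner} otherwise.
\end{definition}

Straight vertices can always be removed by merging segments.

\begin{definition}
For a finite union of segments $X$ and a list $\cP$ of $|\cP|$ sensor
positions, put
\[
\cE(X,\cP)=\int_X\dist(q,\cP)^2\,dq .
\]
The optimal cost $D_m=D_m(\cN)$ is the minimum of $\cE(\cN,\cP)$ over
$\cP\in(\R^2)^m$ in the \emph{free problem}, and over $\cP\in\cN^m$ in the
\emph{constrained problem}.
\end{definition}

Thus $-\cE$ is the multi-center function of \cite{GGP} with $f(x)=-x^2$ and
$\phi=1$. A statement that names neither problem holds for each of them.

As in \cite{GGP}, a point is \emph{owned} by its nearest sensor, with ties
going to the lowest index. The regions so obtained are convex and disjoint.
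Their intersections with $X$ are the \emph{cells}. Each segment is divided
into intervals of positive length with distinct owners, separated by
\emph{breakpoints}. If distinct sensors $p$ and $p'$ own $q$ and $q+tu$, where
$t>0$, then
\begin{equation}
(p'-p)\cdot u>0. \label{eq:order}
\end{equation}
Indeed, the affine function $x\mapsto\|x-p\|^2-\|x-p'\|^2$ is nonpositive at
$q$ and nonnegative at $q+tu$, and the tie rule prevents it from vanishing at
both.

An interval of length $y$ served by one sensor costs at least $y^3/12$. By
convexity, if it is the union of $k$ cells it costs at least $y^3/(12k^2)$.
Equal intervals with sensors at their midpoints attain this bound. We shall
use the function
\begin{equation}
j(y,k)=\frac{y^3}{12k^2}+\frac k6-\frac y4=\frac{(y-k)^2(y+2k)}{12k^2}\ge0 .
\label{eq:j}
\end{equation}

\begin{remark}
\label{rem:cut}There is a constant $K\ge1$, depending on $\cN$, such that a
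point of a segment at distance at least $K\rho$ from its ends is at distance
more than $2\rho$ from all other segments. We take $K$ so that the same holds
for the rays prolonging the segments at any one vertex. Suppose that every
point is within $\rho$ of a sensor. Cells then have diameter at most $2\rho$,
so a cell containing such a point lies in a single segment. Moreover, each
sufficiently long segment has a breakpoint at distance between $K\rho$ and
$(K+2)\rho$ from either end.
\end{remark}

\section{Deployment over a Junction\label{sec:junction}}

Formula (\ref{eq:j}) says that, if a sensor has price $1/6$, the best spacing
on a line is $1$ and the total expense is $1/4$ per unit length. We measure a
junction against this rate. Place a vertex $v$ at the origin, and let $u_e$ be
the unit directions of the segments leaving it.

\begin{definition}
A \emph{configuration} at $v$ is a pair $(T,\cP)$. Here $T=(T_e)$ is a vector
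of nonnegative numbers with sum $|T|$, and $\cP$ is a nonempty finite list of
sensors, lying on the rays $\R_+u_e$ in the constrained problem. Let $S(T)$ be
the star with legs $[0,T_e]u_e$, and put
\[
J_v(T,\cP)=\cE(S(T),\cP)+\frac{|\cP|}6-\frac{|T|}4,\qquad \kappa_v=6\inf J_v .
\]
The \emph{phase} of a minimizer is the vector $T$ modulo $1$. The set of all
phases is denoted by $\Theta_v$, and $v$ is \emph{pinned} if $\Theta_v$ is
finite.
\end{definition}

Unit legs with sensors at their midpoints show that $\kappa_v\le0$. In a
minimizer every cell has positive length, since otherwise its sensor could be
deleted.

Put $R=2K+6$. We call a minimizer \emph{normal} if, for every $e$, we have
$R\le T_e<R+1$, and the two outermost sensors of the ray are at $T_e-\frac12$
and $T_e-\frac32$ and own the two last unit intervals of the leg. The sensor
at $T_e-\frac12$ is called \emph{terminal}.

\begin{theorem}
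\label{th:junction}The infimum of $J_v$ is attained, and every minimizer
satisfies
\begin{equation}
|\cP|=|T|+\kappa_v . \label{eq:count}
\end{equation}
Every phase is the phase of a normal minimizer. Normal minimizers have a
bounded number of sensors, and $\Theta_v$ is compact.
\end{theorem}

\begin{proof}
We use three operations, none of which increases $J_v$.

\begin{description}
\item[a)] Prolong a leg by a unit interval and put a sensor at its midpoint.
This is harmless because $j(1,1)=0$.

\item[b)] If all legs have length at least $1$ and $\dist(q,\cP)>2$ for some
$q\in S(T)$, add a sensor at $q$. On an interval of length $\frac12$ the
distance drops from at least $\frac32$ to at most $\frac12$, so $J_v$ strictly
decreases.

\item[c)] If the outer part of a leg has length $y$ and is, up to null sets,
the union of $k$ cells, remove it together with their sensors. This lowers
$J_v$ by at least $j(y,k)$. In a minimizer it forces $y=k$, so the phase is
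preserved.
\end{description}

Given any configuration, use a) to make all legs longer than $R$. Use b) until
every point is within $2$ of a sensor, and delete the sensors with null cells.
By Remark \ref{rem:cut}, we can use c) to cut each leg at a breakpoint in
$[2K,2K+4]$. Finally use a), at least twice on each leg, to reach
$T_e\in[R,R+1)$. Now the star and the sensors lie in a fixed ball. Since
$J_v\ge|\cP|/6-|T|/4$, an upper bound on $J_v$ bounds $|\cP|$. The infimum is
thus attained, by compactness.

If we start from a minimizer, no step changes $J_v$ or the phase. Each
appended interval is then served by its own midpoint. A sensor farther out on
the same ray is too far from the other legs to own any part of them, and would
have a null cell. Hence the result is normal. It also follows that $\Theta_v$
is the image of a compact set of minimizers.

Finally, $J_v(\tau T,\tau\cP)=\tau^3\cE(S(T),\cP)+|\cP|/6-\tau|T|/4$. For a
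minimizer the derivative at $\tau=1$ vanishes. So $\cE(S(T),\cP)=|T|/12$,
which gives (\ref{eq:count}).
\end{proof}

\begin{definition}
The \emph{pattern} of a minimizer with all $T_e>0$ lists the owners of the
successive intervals of each leg. In the constrained problem it also records,
for each sensor, the open ray containing it or the fact that it is at the
origin.
\end{definition}

There are finitely many patterns with a given number of sensors. To a pattern
we attach the following independent variables: the ends
$0=t_{e,0}<t_{e,1}<\dots<t_{e,N_e}=T_e$ of the intervals on each leg, and the
sensor positions. In the constrained problem a sensor ranges over its open
ray, or stays at the origin. These variables range over an open convex set.
Writing $p_{e,i}$ for the prescribed owner of the $i$-th interval of leg $e$,
put
\[
\Phi=\sum_e\sum_{i=1}^{N_e}\int_{t_{e,i-1}}^{t_{e,i}}\|su_e-p_{e,i}\|^2\,ds
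+\frac{|\cP|}6-\frac{|T|}4 .
\]

\begin{theorem}
\label{th:affine}Let two minimizers have the same pattern, and interpolate
their variables affinely in a parameter $\sigma$, so that they correspond to
$\sigma=0$ and $\sigma=1$. Then all partial derivatives of $\Phi$ vanish
identically in $\sigma$.
\end{theorem}

\begin{proof}
The function $\Phi$ is a cubic polynomial. On its domain
$\Phi\ge J_v\ge\kappa_v/6$, with equality at the two minimizers. Hence
$\Phi-\kappa_v/6$, as a polynomial of degree at most three in $\sigma$, has
double zeros at $0$ and $1$, and is identically zero. Every $\sigma\in[0,1]$
thus gives an interior minimum of $\Phi$. The partial derivatives are
polynomials in $\sigma$ vanishing on $[0,1]$.
\end{proof}

\subsection{Sensors Moving in $\R^2$\label{sec:free}}

\begin{theorem}
\label{th:pinfree}In the free problem, vertices of degree one and corners are
pinned.
\end{theorem}

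\begin{proof}
Take a normal minimizer. Suppose first that no cell has positive length on two
legs, and let $k_e$ be the number of cells on leg $e$. Then
$0\ge J_v\ge\sum_ej(T_e,k_e)$, so the phase is zero.

Otherwise $v$ is a corner. The cells having positive length on both legs occur
in the same order on the two legs, because disjoint convex regions cannot
contain crossing chords. Use operation c) to remove everything beyond the last
such cell. We get a minimizer with the same phase and boundedly many sensors,
in which one sensor $p$ owns the last interval of both legs.

Interpolate two such minimizers with the same pattern. The equations
$\partial\Phi/\partial T_e=0$ read $\|T_eu_e-p\|^2\equiv\frac14$ for $e=1,2$.
An affine vector function of constant norm is constant. Differentiating in
$\sigma$, we get $\dot T_1u_1=\dot p=\dot T_2u_2$, whence
$\dot T_1=\dot T_2=0$. So each of finitely many patterns gives at most one
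phase.
\end{proof}

\subsection{Sensors Moving on the Network\label{sec:constr}}

For constrained sensors we can treat junctions of any degree. By the
\emph{lines of $v$} we mean the lines $\R u_e$.

\begin{assumption}
\label{ass:mirror}The vertex $v$ is not straight, and no two distinct lines of
$v$ are mirror images of each other in a third.
\end{assumption}

The second condition is void when there are at most two lines. So the
assumption holds at all endpoints, corners, T-junctions and crossings of two
roads, whatever their angles. It also holds at generic junctions of every
degree.

\begin{theorem}
\label{th:pin}In the constrained problem, every vertex satisfying Assumption
\ref{ass:mirror} is pinned.
\end{theorem}

\begin{proof}
Interpolate two normal minimizers with the same pattern. It suffices to show
that every $T_e$ is constant. Orient each line by a unit vector $w$, and write
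a sensor on it as $rw$. The signed coordinate $r$ and all the breakpoints are
affine functions of $\sigma$. Such functions form a vector space of dimension
two, and if $X,Y$ is a basis then $X^2,XY,Y^2$ are linearly independent.
Statements about order and geometry refer to $\sigma=0$.

\emph{Step 1: breakpoints.} Let the sensors $rw$ and $r'w'$ share the
breakpoint $tu_e$, and put $c=u_e\cdot w$ and $c'=u_e\cdot w'$. The equation
$\partial\Phi/\partial t=0$ is
\begin{equation}
2t\,(c'r'-cr)=(r'-r)(r'+r), \label{eq:break}
\end{equation}
and $c'r'-cr\not\equiv0$ by (\ref{eq:order}). There are three cases.

\begin{description}
\item[i)] One sensor is at the origin, say $r'\equiv0$. Then $t$ is a constant
multiple of $r$.

\item[ii)] Neither is at the origin and their lines differ. Assumption
\ref{ass:mirror} gives $|c|\ne|c'|$. If $r,r'$ were independent,
(\ref{eq:break}) would be an identity of quadratic forms in $r,r'$, and
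$c'r'-cr$ would be a multiple of $r'-r$ or of $r'+r$. This would give
$|c|=|c'|$. So $r'$ is a nonzero constant multiple of $r$, and by
(\ref{eq:break}) so is $t$.

\item[iii)] Neither is at the origin and they lie on the same line. Then
$c=c'\ne0$ and $t=(r+r')/(2c)$. The two sensors are consecutive on the line,
since a sensor between them would be closer to the breakpoint.
\end{description}

\emph{Step 2: balance of a sensor.} Fix a line, and let $r_1>\dots>r_N$ be the
coordinates of its sensors, omitting a sensor at the origin. Put
$g_i=r_i-r_{i+1}$. Let $A_i\ge0$ be the sum of $1/|c|$ over all breakpoints,
on any leg, shared by the sensors $i$ and $i+1$. Put $A_0=A_N=0$.

For a sensor $i$ that is not terminal, the equation
$\partial\Phi/\partial r_i=0$ reads
\[
\sum\varepsilon\Bigl(\frac{ct^2}2-r_it\Bigr)=0 .
\]
The sum runs over the ends $t$ of the intervals it owns, with $\varepsilon=1$
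at an outer end and $\varepsilon=-1$ at an inner one. An end at the origin
contributes zero. Ends of types i) and ii) contribute constant multiples of
$r_i^2$. An end of type iii), shared with $r'$, contributes
\[
\frac{\varepsilon}{8c}\bigl((r'-r_i)^2-4r_i^2\bigr),
\]
and $\varepsilon/c$ has the sign of $r'-r_i$ by (\ref{eq:order}). Hence, for
some constant $B_i$,
\begin{equation}
A_{i-1}g_{i-1}^2-A_ig_i^2=B_ir_i^2 . \label{eq:balance}
\end{equation}

\emph{Step 3: sliding propagates along a line.} Call the gap $i$ \emph{live}
if $A_i>0$ and $r_i,r_{i+1}$ are linearly independent. The gap next to the
terminal sensor of leg $e$ is identically $1$, and it is live exactly when
$T_e$ is not constant.

Suppose that the gap $i-1$ is live and that the sensor $i$ is not terminal.
Then $g_{i-1},r_i$ is a basis, so (\ref{eq:balance}) forces $A_i>0$. In
particular $i<N$. Write $g_i=\beta g_{i-1}+\gamma r_i$. Comparing coefficients
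in (\ref{eq:balance}) gives $A_i\beta^2=A_{i-1}>0$ and $\beta\gamma=0$. Thus
$g_i$ is a nonzero multiple of $g_{i-1}$, and the gap $i$ is live. The same
argument runs in the other direction.

Consequently, if one gap of a line is live then all are, and the sensors $1$
and $N$ are both terminal. We then call the line live. It carries two opposite
legs. Its gaps are multiples of a terminal gap, hence constant, and so
\emph{none of its sensors has a constant coordinate}. Its two sensors $p,p'$
on either side of the origin share a breakpoint $q$. The open disc with center
$q$ and chord $[p,p']$ contains the origin and no sensor. In particular there
is no sensor at the origin.

\emph{Step 4: at most one line is live.} Suppose that a second live line gives
$\tilde p,\tilde p',\tilde q$. The affine function
\[
x\mapsto\bigl(\|x-q\|^2-\|p-q\|^2\bigr)-\bigl(\|x-\tilde q\|^2-\|\tilde p-\tilde q\|^2\bigr)
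\]
is nonpositive at $p,p'$ and nonnegative at $\tilde p,\tilde p'$. The origin
is interior to both chords. So the function vanishes there, hence at all four
points, hence everywhere. Thus $q=\tilde q$. This is impossible, since a
breakpoint lies on one leg and separates one pair of owners.

\emph{Step 5: no line is live.} Suppose that one is, with $p,p',q$ as above.
We claim that one of its sensors owns an interval of some leg $e$ off the
line. This is clear if $q$ is off the line. Otherwise $q=(p+p')/2\neq0$, and
the origin lies strictly between $q$ and one of the two sensors, say $p$. By
the emptiness of the disc, $p$ is the only sensor nearest to the origin, so it
owns an initial interval of every leg. As $v$ is not straight, some leg is off
the line. This proves the claim.

Walk along this leg $e$ from its outer end, until an owner on the live line is
first met. The terminal sensor of $e$ has a constant coordinate, since its
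line is not live. Each breakpoint crossed is either of type ii), or of type
iii) with a gap that is not live. In both cases the two coordinates are
proportional. So the sensor reached on the live line has a constant
coordinate, contrary to Step 3. Hence no gap is live, and every $T_e$ is
constant.
\end{proof}

\section{Deployment over a Full Network\label{sec:full}}

We now join the junctions by evenly spaced sensors. A segment fits exactly if
its length, measured in units of the spacing, agrees modulo $1$ with the sum
of the phases at its two ends.

\begin{definition}
\label{def:psi}Put $\kappa=\sum_v\kappa_v$ and
$\|y\|_\ell^2=\sum_ey_e^2/\ell_e$. Let $\Gamma$ be the set of
$\lambda\in\R^n$ for which there are phases $\theta_v\in\Theta_v$, one for
each vertex, such that
\[
\lambda_e\equiv\theta_{v,e}+\theta_{v',e}\pmod 1\qquad\text{for every }e=[v,v'].
\]
For $m\in\Z$ put
\[
\Gamma_m=\Bigl\{\lambda\in\Gamma\ \Big|\ \sum_e\lambda_e=m-\kappa\Bigr\},\qquad
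\psi_m=\min_{\lambda\in\Gamma_m}\Bigl\|\frac{m-\kappa}L\,\ell-\lambda\Bigr\|_\ell^2 .
\]
\end{definition}

The set $\Gamma$ is nonempty, closed and $\Z^n$-periodic. By (\ref{eq:count})
it is the union of the sets $\Gamma_m$. For $z\in\Z^n$ we have
$\Gamma_m+z=\Gamma_{m+\sum z_e}$. Hence $\psi_m$ is bounded, and is a
uniformly continuous function of $m\ell/L$ modulo $\Z^n$. In particular it is
almost periodic. If all vertices are pinned, $\Gamma$ is discrete.

\begin{theorem}
\label{th:expansion}For every network, as $m\to\infty$,
\begin{equation}
D_m=\frac{L^3}{12(m-\kappa)^2}+\frac{L^4}{4m^4}\,\bigl(\psi_m+o(1)\bigr).
\label{eq:expansion}
\end{equation}
For all large $m$, the cost $D_m$ is at least the first term on the right, and
equals it if $\psi_m=0$.
\end{theorem}

\begin{proof}
Put $h=L/(m-\kappa)$ and fix a large constant $R'$. By a \emph{plan} we mean a
configuration $(T_v,\cP_v)$ at each vertex, with star and sensors in the ball
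of radius $R'$, together with integers $k_e\ge1$, such that
$\sum_v|\cP_v|+\sum_ek_e=m$. For $e=[v,v']$ put
\[
y_e=\ell_e/h-T_{v,e}-T_{v',e}.
\]
For large $m$ a plan gives a deployment: scale each configuration by $h$, and
spread $k_e$ sensors evenly over the remaining part of $e$. Its cost is at
most
\begin{equation}
h^3\Bigl(\sum_v\cE(S(T_v),\cP_v)+\sum_e\frac{y_e^3}{12k_e^2}\Bigr).
\label{eq:plan}
\end{equation}

Conversely, take an optimal deployment. It has no null cell, and every point
is within $O(h)$ of a sensor by Theorem \ref{th:cover} in the appendix. Cut
each segment at the two breakpoints given by Remark \ref{rem:cut}. Up to null
sets, every cell lies either in one middle part or in one of the small stars
left at the vertices. If $R'$ is large enough, this defines a plan for which
(\ref{eq:plan}) is at most $D_m$. So $D_m$ is the minimum of (\ref{eq:plan}).
Since $\sum_v|T_v|+\sum_ey_e=m-\kappa$, we obtain the exact formula
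\begin{equation}
D_m=\frac{Lh^2}{12}+h^3\min_{\text{plans}}\Bigl[\sum_v\Bigl(J_v(T_v,\cP_v)-\frac{\kappa_v}6\Bigr)
+\sum_ej(y_e,k_e)\Bigr]. \label{eq:exact}
\end{equation}
Every term in the bracket is nonnegative. Also, whenever $y_e-k_e=O(1)$,
formula (\ref{eq:j}) gives
\begin{equation}
j(y_e,k_e)=\frac h{4\ell_e}(y_e-k_e)^2\,\bigl(1+O(h)\bigr). \label{eq:japprox}
\end{equation}

For the upper bound, let $\lambda\in\Gamma_m$ attain $\psi_m$. Represent its
phases by normal minimizers, and put $k_e=\lambda_e-T_{v,e}-T_{v',e}$. These
are integers, positive for large $m$. By (\ref{eq:count}) the total number of
sensors is $\sum_e\lambda_e+\kappa=m$, so we have a plan. Here
$y_e-k_e=\ell_e/h-\lambda_e=O(1)$, and the bracket equals
$\frac h4\psi_m(1+O(h))$.

For the lower bound, take an optimal plan. By the upper bound, all terms in
its bracket are $O(h)$. Since $j(y_e,k_e)\ge(y_e-k_e)^2/(6m)$, we have
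$y_e-k_e=O(1)$. Since $J_v(T_v,\cP_v)\to\kappa_v/6$, the numbers $|\cP_v|$ are
bounded. By compactness, for large $m$ there are minimizers $(T_v^*,\cP_v^*)$
with $|\cP_v^*|=|\cP_v|$ and $T_v^*-T_v\to0$. By (\ref{eq:count}), the vector
with entries $\lambda_e=k_e+T^*_{v,e}+T^*_{v',e}$ belongs to $\Gamma_m$.
Moreover $y_e-k_e=\ell_e/h-\lambda_e+o(1)$. By (\ref{eq:japprox}), the bracket
is at least $\frac h4(\psi_m-o(1))$.
\end{proof}

\begin{remark}
[The Two Steps]Let $\kappa^{\mathrm c}$ and $\kappa^{\mathrm f}$ be the
constants of the constrained and of the free problem. The ratio of the two
optimal costs is $1+2(\kappa^{\mathrm c}-\kappa^{\mathrm f})/m+O(m^{-2})$. To
this order, confinement to the network amounts to losing
$\kappa^{\mathrm c}-\kappa^{\mathrm f}$ sensors, a number that depends only on
the angles.
\end{remark}

\begin{remark}
[Collapsed Networks]The $r$-collapsed network of \cite{GGP}, with each
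barycenter weighted by the length of its sub-segment, replaces $\cE$ by the
midpoint rule. Optimal sensors lie in the convex hull of $\cN$. For sensors in
that hull, $\dist(q,\cP)^2$ is, in the arc length $t$ of a segment, the sum of
$t^2$ and a concave function of bounded slope. Its derivative therefore has
uniformly bounded variation, and the midpoint rule has error $O(r^2)$. So
(\ref{eq:expansion}) also holds for collapsed networks with $r=o(m^{-2})$.
\end{remark}

\section{Recovering the Network\label{sec:inverse}}

\begin{theorem}
\label{th:lengths}Let $\cN$ have $n$ segments, with lengths linearly
independent over $\Q$, and let all its vertices be pinned. Let $\cN'$ be any
network such that
\begin{equation}
D_m(\cN')-D_m(\cN)=o(m^{-4}). \label{eq:same}
\end{equation}
Then $\cN'$ has at least $n$ segments. If it has exactly $n$, they can be
numbered so that $\ell'=\ell$ and $\Gamma'=\Gamma$.
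\end{theorem}

The pinning hypothesis holds in the constrained problem under Assumption
\ref{ass:mirror}, and in the free problem for polygons and polygonal paths.
Nothing is assumed about the junctions of $\cN'$. If both networks satisfy the
hypotheses, then by symmetry they have the same number of segments.

\medskip
\begin{proof}
Primes denote the objects attached to $\cN'$. Theorem \ref{th:expansion} gives
in turn $L'=L$, $\kappa'=\kappa$ and $\psi'_m-\psi_m\to0$. Consider the
continuous $\Z^n$-periodic function
\[
G(y)=\min_{\lambda\in\Gamma}\|y-\lambda\|_\ell^2 .
\]
For the norm $\|\cdot\|_\ell$, the vector $\ell$ has squared length $L$ and is
orthogonal to every vector whose entries sum to zero. Hence, for $\xi\in\R$,
\[
G(\xi\ell)=\min_{m\in\Z}\Bigl\{\frac{(\xi L-m+\kappa)^2}L+\psi_m\Bigr\}.
\]
Only $m=\xi L+O(1)$ matters here, so $G(\xi\ell)-G'(\xi\ell')\to0$ as
$\xi\to+\infty$.

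Let $W\subseteq\R^n\times\R^{n'}$ be the smallest subspace defined over $\Q$
that contains $(\ell,\ell')$. By Kronecker's theorem, each point of $W$ is,
modulo $\Z^{n+n'}$, a limit of points $\xi(\ell,\ell')$ with $\xi\to+\infty$.
Therefore
\begin{equation}
G(y)=G'(y')\qquad\text{for all }(y,y')\in W. \label{eq:W}
\end{equation}
The projection of $W$ to $\R^n$ is surjective, by the independence of the
lengths. Its projection to $\R^{n'}$ is injective. Indeed, if $(z,0)\in W$,
then (\ref{eq:W}) makes $G$ invariant under translation by $\R z$. The zero
set $\Gamma$ of $G$ is discrete, so $z=0$. Thus $n\le\dim W\le n'$.

Suppose that $n'=n$. Then $W$ is the graph of an invertible rational matrix
$M$, with $\ell'=M\ell$ and $G'(My)=G(y)$. In particular $\Gamma'=M\Gamma$ is
discrete. Comparing the two functions near a zero gives
$\|My\|_{\ell'}=\|y\|_\ell$ for all $y$, which is equivalent to
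\[
\mathrm{diag}(\ell')=M\,\mathrm{diag}(\ell)\,M^{\top}.
\]
Entry by entry, and using $\ell'=M\ell$, this says that
\[
\sum_eM_{ie}M_{ke}\,\ell_e=0\quad(i\ne k),\qquad
\sum_eM_{ie}^2\,\ell_e=\sum_eM_{ie}\,\ell_e .
\]
By rational independence, $M_{ie}M_{ke}=0$ for $i\neq k$, and
$M_{ie}\in\{0,1\}$. Being invertible, $M$ is a permutation matrix.
\end{proof}

We next pass from lengths to shape. A placement of the vertices of a graph in
the plane is \emph{generic} if its coordinates are algebraically independent
over $\Q$. Almost every placement is generic. A graph is \emph{globally rigid}
if each generic placement is determined up to congruence by its labeled edge
lengths. We use two published results about a graph with $N\ge4$ vertices.

\begin{description}
\item[i)] The graph is globally rigid if it is $3$-connected and remains
generically rigid after the deletion of any one edge (\cite{JJ}).

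\item[ii)] Let the graph be globally rigid and generically placed. Suppose
that some placement of some graph with $N$ vertices has the same multiset of
edge lengths. Then the graphs are isomorphic, by an isomorphism under which
the placements are congruent (\cite{GTT}).
\end{description}

By a \emph{triangulation} we mean a network with $N\ge4$ vertices and the
largest possible number $3N-6$ of segments.

\begin{theorem}
\label{th:shape}Let $\cN$ be a generic network with $N\ge4$ vertices, and let
$\cN'$ be any network satisfying (\ref{eq:same}) in the constrained problem.
Then $\cN'$ is congruent to $\cN$ in each of the following cases:

\begin{description}
\item[a)] the graph of $\cN$ is globally rigid, and $\cN'$ has $N$ vertices
and no more segments than $\cN$;

\item[b)] $\cN$ is a triangulation, and $\cN'$ has at most $N$ vertices.
\end{description}
\end{theorem}

\begin{proof}
A failure of Assumption \ref{ass:mirror} would be a nontrivial polynomial
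relation among the coordinates. So all vertices of $\cN$ are pinned, by
Theorem \ref{th:pin}. The squared lengths are pairwise nonproportional
polynomials in the coordinates, irreducible over $\Q$. Their square roots are
therefore linearly independent over the field of rational functions, and in
particular over $\Q$. Case a) now follows from Theorem \ref{th:lengths} and
ii).

A triangulation is $3$-connected. Each vertex and the cycle of its neighbors
form a wheel, which stays rigid when an edge is deleted. The wheels of
adjacent vertices share at least two vertices, so the whole graph stays rigid
when an edge is deleted. By i) it is globally rigid. In case b), Theorem
\ref{th:lengths} shows that $\cN'$ has at least $3N-6$ segments. Being planar,
it has exactly that many, and exactly $N$ vertices. So a) applies.
\end{proof}

\begin{remark}
\label{rem:sharp}In Theorem \ref{th:lengths}, $o(m^{-4})$ cannot be replaced
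by $O(m^{-4})$. All paths of two perpendicular segments with a given total
length have the same $L$ and $\kappa$, so their costs differ by $O(m^{-4})$.
Nor can the hypothesis on the graph be dropped from Theorem \ref{th:shape}.
Take a generic path of three segments, and reflect the last one in the line of
the middle one, assuming that no crossing arises. Formula (\ref{eq:exact}) is
unchanged. The two paths are not congruent, but they have exactly the same
$D_m$ for all large $m$.
\end{remark}

\section{A case study\label{sec:case}}

The side lengths of a polygon do not in general determine it. However, Theorem
\ref{th:lengths} also recovers $\Gamma$, which can contain the missing
information. In this section sensors are constrained to the network.

\subsection{Right and obtuse corners}

\begin{theorem}
\label{th:corner}Let $v$ be a corner of angle $\alpha\in[\pi/2,\pi)$, and put
$a=1/(2\sqrt{5-4\cos\alpha})$. Then
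\[
\kappa_v=\tfrac12-3a,\qquad
\Theta_v=\bigl\{(\tfrac12+a,\,2a),\ (2a,\,\tfrac12+a)\bigr\}.
\]
\end{theorem}

\begin{proof}
Take a normal minimizer, and give the lowest index to a sensor $p$ nearest to
the origin. Exchanging the legs if necessary, write $p=ru_1$ with $r\geq0$.
Since $\cos\alpha\le0$, for all $t\ge0$ and $r'\ge r$ we have
\[
\|tu_1-r'u_2\|\ge\|tu_1-p\|,\qquad\|tu_2-r'u_1\|\ge\|tu_2-p\|.
\]
So every other sensor owns only an interval of its own leg. The cell of $p$
contains the origin and $p$. Operation c) reduces the minimizer to this one
cell, without changing the phase. With $x=T_1-r\ge0$ and $y=r+T_2$,
integration gives
\[
J_v=\frac{x^3}3-\frac x4+\frac{y^3}3-\frac y4-(1+\cos\alpha)\,rT_2^2+\frac16 .
\]
The only best value of $x$ is $\frac12$. For fixed $y>0$, the product $rT_2^2$
is largest exactly when $T_2=2r$. The terms involving $r$ then become
$(5-4\cos\alpha)r^3-\frac34r$, which is least exactly at $r=a$. So
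$T=(\frac12+a,2a)$, and (\ref{eq:count}) gives $\kappa_v$.
\end{proof}

The best deployment thus breaks the symmetry of the corner, and each corner of
a polygon has two states to choose from.

For example, take the boundary of the unit square. Here $a=1/(2\sqrt5)$ and
$\kappa=2-6/\sqrt5$. Encode the states of the corners, in cyclic order, by
$s_i\in\{0,1\}$. Definition \ref{def:psi} says that $\psi_m$ is the least
value of $\sum_iz_i^2$ subject to
\[
\sum_{i=1}^4z_i=0,\qquad
z_i\equiv\frac m4+(s_{i+1}-s_i)\Bigl(\frac12-a\Bigr)\pmod1 .
\]
The state changes $0$, $2$ or $4$ times around the square. Comparing the three
cases gives
\[
D_m=\frac{16}{3\,(m-2+6/\sqrt5)^2}+\frac{64\psi_m+o(1)}{m^4},\qquad
\psi_m=\begin{cases}0,& m\equiv0\pmod4,\\ 7/20,& m\text{ odd},\\ 1/5,& m\equiv2\pmod4.\end{cases}
\]
For large multiples of $4$ the first term is exact.

\subsection{Convex polygons}

\begin{theorem}
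\label{th:polygon}Let $\cN$ and $\cN'$ be boundaries of convex polygons with
all angles in $[\pi/2,\pi)$, each having side lengths linearly independent
over $\Q$. If (\ref{eq:same}) holds, they are congruent.
\end{theorem}

\begin{proof}
By Theorem \ref{th:lengths}, applied in both directions, we may number the
sides so that $\ell'=\ell$ and $\Gamma'=\Gamma$. Let $a_v$ be the number
attached to the corner $v$ by Theorem \ref{th:corner}. Since
$\frac16<a_v<\frac14$, both $2a_v$ and $\frac12+a_v$ lie in
$(\frac14,\frac34)$. Hence $\Gamma\cap(\frac12,\frac32)^n$ is a Minkowski sum
of two-point sets, one for each corner. If the sides $e$ and $e'$ meet at $v$,
the two points differ by
\[
\bigl(\tfrac12-a_v\bigr)(\mathbf 1_e-\mathbf 1_{e'}),
\]
where $\mathbf 1_e$ denotes a coordinate vector. No two of these vectors are
parallel. The convex hull of the Minkowski sum is thus a zonotope whose edge
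vectors are exactly these, up to sign.

So $\Gamma$ determines which sides are adjacent and, for each adjacent pair,
the number $a_v$ and hence the angle. A convex polygon is determined by the
cyclic sequence of its sides and angles.
\end{proof}

\section{Conclusions and Future Works\label{sec:concl}}

The first two terms of the optimal deployment cost depend only on the total
length of the network and on the shapes of its junctions. The third measures
how well whole numbers of sensors fit between the junctions. When these are
pinned, it determines rationally independent segment lengths and, in the
classes treated above, the whole network.

Several questions remain open. We do not know whether every vertex that is not
straight is pinned. Our proofs leave out junctions with a bisecting line in
the constrained problem, and vertices of degree at least three in the free
one. A positive answer would extend Theorem \ref{th:lengths} to these cases.
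We have also not decided whether a network with more segments can reproduce
the costs of a generic one. Finally, the pinning argument uses the cubic form
of the cost, so other performance functions and smoothly varying densities
will need a different idea.

\appendix

\section{A Bound on the Covering Radius}

The following estimate is proved by the exchange argument that is usual in
quantization theory (compare \cite{Gruber,Zhu}). We include it in order to
cover both problems at once.

\begin{theorem}
\label{th:cover}There is a constant $C$, depending on $\cN$, such that for all
large $m$ every optimal deployment $\cP$ of $m$ sensors satisfies
$\dist(q,\cP)\le C/m$ for all $q\in\cN$.
\end{theorem}

\begin{proof}
Even spacing gives $D_m=O(m^{-2})$. At most $m/3$ cells have length more than
$3L/m$, and at most $m/3$ have cost more than $3D_m/m$. Choose a cell $V$ of
neither kind. For large $m$, each $q\in V$ is within $4L/m$ of a point of the
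same segment that belongs to another cell. The owner of that point is within
$\dist(q,\cP)+8L/m$ of $q$. So deleting the sensor of $V$ raises the cost by
at most
\[
\int_V\bigl(\dist(q,\cP)+8L/m\bigr)^2dq=O(m^{-3}).
\]
Put this sensor at a point $q_0\in\cN$ where $\dist(\cdot,\cP)$ takes its
maximum $\rho$. On the part of $\cN$ within $\rho/4$ of $q_0$, the squared
distance drops by at least $\rho^2/2$. That part has length at least
$\min(\rho/4,\min_e\ell_e/2)$. By optimality the gain is $O(m^{-3})$, so
$\rho=O(1/m)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} A.~A. Ahmadi and J.~Zhang. Complexity aspects of local minima and
related notions. \emph{Adv. Math.}, 397:108119, 2022.

\bibitem{Aydin} A.~D. Aydin. Asymptotics of the quantization problem on metric
measure spaces. Preprint, 2025.

\bibitem{BCDR} P.~Biteng, M.~Caguiat, T.~Dominguez, and M.~K. Roychowdhury.
Conditional quantization for uniform distributions on line segments and
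regular polygons. arXiv:2402.08036, 2024.

\bibitem{BC} A.~Braides and M.~Cicalese. Surface energies in nonconvex
discrete systems. \emph{Math. Models Methods Appl. Sci.}, 17:985--1037, 2007.

\bibitem{CMKB} J.~Cort\'es, S.~Mart\'{\i}nez, T.~Karatas, and F.~Bullo.
Coverage control for mobile sensing networks. \emph{IEEE Trans. Robot.
Autom.}, 20:243--255, 2004.

\bibitem{GTT} S.~J. Gortler, L.~Theran, and D.~P. Thurston. Generic unlabeled
global rigidity. \emph{Forum Math. Sigma}, 7:e21, 2019.

\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for
Probability Distributions}. Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem{GGP} L.~Greco, M.~Gaeta, and B.~Piccoli. Sensor deployment for
network-like environments. arXiv:1006.3542, 2010.

\bibitem{Gruber} P.~M. Gruber. Optimum quantization and its applications.
\emph{Adv. Math.}, 186:456--497, 2004.

\bibitem{GS} B.~Gutkin and U.~Smilansky. Can one hear the shape of a graph?
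\emph{J. Phys. A}, 34:6061--6068, 2001.

\bibitem{HMRT} J.~Hansen, I.~Marquez, M.~K. Roychowdhury, and E.~Torres.
Quantization coefficients for uniform distributions on the boundaries of
regular polygons. arXiv:2008.02681, 2020.

\bibitem{JJ} B.~Jackson and T.~Jord\'an. Connected rigidity matroids and
unique realizations of graphs. \emph{J. Combin. Theory Ser. B}, 94:1--29,
2005.

\bibitem{Kac} M.~Kac. Can one hear the shape of a drum? \emph{Amer. Math.
Monthly}, 73(4):1--23, 1966.

\bibitem{KN} P.~Kurasov and M.~Nowaczyk. Inverse spectral problem for quantum
graphs. \emph{J. Phys. A}, 38:4901--4915, 2005.

\bibitem{Zhu} S.~Zhu. Asymptotic local uniformity of the quantization error
for Ahlfors--David probability measures. \emph{Sci. China Math.}, 63, 2020.

\end{thebibliography}

\end{document}
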